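# The ℓ-norm in Learning Theory: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

AMS classification numbers: 60F15, 46B07, 68T05

**Abstract**

Mendelson proved that a bounded class of functions whose empirical ℓ-norms are $o(\sqrt n)$ obeys the uniform law of large numbers, and he bounded the sample size needed when these norms stay bounded. We derive his theorem, with a smaller sample size, from one identity: up to a constant, the empirical process is a conditional expectation of the Gaussian sum which defines the ℓ-norm. We also reprove his theorem on sections cut out by empirical functionals, using a one-line inequality for suprema. The proofs need no covering numbers, Rademacher averages, contraction principle or concentration inequality.

Key words: Glivenko–Cantelli classes, ℓ-norm, coupling, Gelfand numbers

## 1 Introduction

The ℓ-norm measures a set by how well its points can correlate with Gaussian noise.

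**Definition 1.1** *For a bounded set $K\subset\ell_2^n$ and independent standard Gaussian variables $g_1,\dots,g_n$, put*
$$\ell(K)=\Big(\mathbb E\sup_{x\in K}\Big|\sum_{i=1}^n g_ix_i\Big|^2\Big)^{1/2}.$$

Let $\mathcal F$ be a class of functions bounded by 1 on a probability space $(\Omega,\mu)$. Let $\mu_n$ be the empirical measure of an i.i.d. sample $\omega_1,\dots,\omega_n$, and let $\ell_n^2$ be the expected squared ℓ-norm of $\mathcal F$ in $L_2(\mu_n)$. The main theorem of Mendelson's paper [6, Theorem 3.1] says that $\mathcal F$ is a Glivenko–Cantelli class if $\ell_n=o(\sqrt n)$. It also says that if $\ell=\sup_n\ell_n<\infty$, then a uniform deviation of size $\varepsilon$ has probability less than $\delta$ once
$$n\ge C\max\Big\{\frac{\log(1/\delta)}{\varepsilon^2},\ \frac{\ell^2}{\varepsilon^4\delta}\Big\}.\tag{1.1}$$
The proof in [6] combines Sudakov's minoration with a deviation bound in terms of random covering numbers.

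The simplest earlier argument we know is the one now found in textbooks (see [2], [5], [1], [13]). Write $\|\cdot\|$ for the supremum over $\mathcal F$, and take a second sample $(\omega_i')$ and random signs $(\sigma_i)$. One proves the four steps of the chain
$$\begin{aligned}\mathbb E\|\mu_n-\mu\|&\le\mathbb E\|\mu_n-\mu_n'\|=\mathbb E\Big\|\frac1n\sum\sigma_i(\delta_{\omega_i}-\delta_{\omega_i'})\Big\|\\&\le2\,\mathbb E\Big\|\frac1n\sum\sigma_i\delta_{\omega_i}\Big\|\le\sqrt{2\pi}\,\mathbb E\Big\|\frac1n\sum g_i\delta_{\omega_i}\Big\|,\end{aligned}$$
and then applies McDiarmid's inequality. Alternatively, one runs the chain for second moments and obtains almost sure convergence from reverse martingales or from Kingman's ergodic theorem.

Our aim is to do without the chain and its three intermediate processes. We redraw the point $\omega_i$ exactly when $g_i>0$. The resulting sample is independent of $(g_i)$, and yet the conditional mean of its Gaussian sum, given the original sample, is a multiple of $\mu-\mu_n$. After that, Jensen's and Chebyshev's inequalities and the scalar strong law finish the proof.

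Next, we treat the other general theorem of [6], Theorem 4.1, which finds a section of small diameter using $k$ empirical functionals. The original proof has two stages: a uniform law for the squares of the functions, and the theorem of Pajor and Tomczak-Jaegermann [9]. Today each stage can be carried out by symmetrization and the contraction principle (see [5] and [12]). We use neither tool, and reach the conclusion in a single stage through Lemma 3.4. That lemma also gives the Pajor–Tomczak-Jaegermann estimate in a few lines.

Several ideas are borrowed. The second sample is the classical ghost sample. Choosing between a point and its ghost by a random sign underlies the framework of Steinke and Zakynthinou [11], in which Wang and Mao [14] use a sign analogue of our identity for the expected generalization error. Passing to almost sure convergence by blocks is the easy half of the subadditive method, which Steele [10] applied to empirical discrepancies.

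Lemma 3.4 is an estimate of the kind used in the small-ball method [4], [7] and in [12]. Changing one summand at a time is familiar from the proof of the contraction principle [5], and block sums are used to gain small-ball behaviour in [8]. The contributions here are the Gaussian identity (3.2), the inequality (3.3), and the proofs built on them.

## 2 Preliminary Results

Throughout, $\mathcal F$ is a nonempty class of measurable functions on $\Omega$, bounded in absolute value by $M$, and $G$ is its symmetric convex hull. The points $\omega_1,\omega_2,\dots$ are independent with law $\mu$. The variables $g_1,g_2,\dots$ are independent standard Gaussians, independent of the points. As in [6], the suprema and infima which occur are taken to be measurable.

An *empirical functional* is a linear combination of the evaluations $\delta_{\omega_i}:f\mapsto f(\omega_i)$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, so that $\mathbb Eg_i^+=\mathbb Eg_i^-=1/\sqrt{2\pi}$.

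The map $f\mapsto n^{-1/2}(f(\omega_i))_{i\le n}$ embeds $L_2(\mu_n)$ isometrically in $\ell_2^n$. Denote the image of $\mathcal F$ by $\mathcal F/\mu_n$. Then
$$\ell_n^2=\mathbb E\,\ell^2(\mathcal F/\mu_n)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^ng_if(\omega_i)\Big|^2.\tag{2.1}$$

**Definition 2.1** *Put $D_n=\sup_{f\in\mathcal F}|\mathbb E_\mu f-\mathbb E_{\mu_n}f|$. The class $\mathcal F$ is Glivenko–Cantelli (GC) with respect to $\mu$ if $Pr\{\sup_{m>n}D_m\ge\varepsilon\}\to0$ for each $\varepsilon>0$, or equivalently, if $D_n\to0$ almost surely.*

The modulus of a linear functional has the same supremum on $\mathcal F$ as on $G$. Hence $D_n$, $\ell(\mathcal F/\mu_n)$ and $\ell_n$ do not change when $\mathcal F$ is replaced by $G$.

The only limit theorem we use is the strong law of large numbers: averages of bounded i.i.d. real random variables converge almost surely to their mean.

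## 3 The ℓ-Norm and the Glivenko–Cantelli Property

We begin with the main theorem. Under the normalization $M=1$ of [6], it gives (1.1) with $C=28$.

**Theorem 3.1** *For every $n$,*
$$\mathbb ED_n^2\le\frac{2\pi\ell_n^2}{n}.\tag{3.1}$$
*If $\ell_n=o(\sqrt n)$, then $\mathcal F$ is GC with respect to $\mu$. If $\ell=\sup_n\ell_n<\infty$, $\varepsilon>0$ and $0<\delta\le1$, then $Pr\{D_n\ge\varepsilon\}<\delta$ whenever $n\ge7\ell^2/(\varepsilon^2\delta)$, and also whenever (1.1) holds with $C=28M^2$.*

**Proof:** Let $(\omega_i')$ be a copy of the sample $\omega=(\omega_i)$, independent of $\omega$ and of $(g_i)$. Set
$$\xi_i=\begin{cases}\omega_i'&\text{if }g_i>0,\\ \omega_i&\text{if }g_i\le0.\end{cases}$$
Then $g_if(\xi_i)=g_i^+f(\omega_i')-g_i^-f(\omega_i)$, and therefore
$$\mathbb E_\mu f-\mathbb E_{\mu_n}f=\frac{\sqrt{2\pi}}{n}\ \mathbb E\Big(\sum_{i=1}^ng_if(\xi_i)\ \Big|\ \omega\Big).\tag{3.2}$$
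Thus $D_n\le\sqrt{2\pi/n}\ \mathbb E(Z\,|\,\omega)$, where $Z=\sup_{f\in\mathcal F}|n^{-1/2}\sum_{i\le n}g_if(\xi_i)|$. For every fixed value of $(g_i)$, the points $\xi_i$ are i.i.d. with law $\mu$. So $\mathbb EZ^2=\ell_n^2$ by (2.1), and Jensen's inequality gives (3.1).

By Chebyshev's inequality, $Pr\{D_n\ge\varepsilon\}\le2\pi\ell^2/(n\varepsilon^2)$, which is less than $\delta$ if $n\ge7\ell^2/(\varepsilon^2\delta)$. For $\varepsilon\le2M$ this condition follows from (1.1) with $C=28M^2$. For $\varepsilon>2M$ the event is empty.

Finally, fix $b$ and cut the sample into consecutive blocks of length $b$. Their deviations $D^{(1)},D^{(2)},\dots$ are i.i.d. copies of $D_b$. For $n\ge b$ and $q=\lfloor n/b\rfloor$, the triangle inequality gives
$$D_n\le\frac1q\sum_{j=1}^qD^{(j)}+\frac{2Mb}{n}.$$
By the strong law and (3.1), almost surely $\limsup_nD_n\le\mathbb ED_b\le\sqrt{2\pi}\,\ell_b/\sqrt b$. If $\ell_b=o(\sqrt b)$, letting $b\to\infty$ shows that $D_n\to0$ almost surely. ■

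**Remark 1** The constant in (3.1) is optimal. Take the $\pm1$-valued step functions on $[0,1]$ with rational breakpoints, and Lebesgue measure. Then $D_n=2$, while $\ell_n^2/n=\mathbb E(\frac1n\sum|g_i|)^2\to2/\pi$. McDiarmid's inequality would improve the dependence on $\delta$ to a logarithmic one, but (1.1) does not require this.

The application to dual balls in [6, Theorem 3.4] follows at once, without the assumption of linear independence made there. The link between type and the law of large numbers is classical (see [3]).

**Definition 3.2** *A Banach space $X$ has Gaussian type $p$ with constant $T_p$ if $(\mathbb E\|\sum g_ix_i\|^2)^{1/2}\le T_p(\sum\|x_i\|^p)^{1/p}$ for all finite sequences $(x_i)$ in $X$.*

**Corollary 3.3** *Let $X$ have type $p>1$, and let $\mu$ be a probability measure on its unit ball. Then the dual unit ball is GC with respect to $\mu$, and $Pr\{D_n\ge\varepsilon\}\le\delta$ for $n\ge\big(2\pi T_p^2/(\varepsilon^2\delta)\big)^{p/(2p-2)}$.*

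**Proof:** Here (2.1) reads $\ell_n^2=\frac1n\mathbb E\|\sum_{i\le n}g_i\omega_i\|^2\le T_p^2n^{2/p-1}$. Apply Theorem 3.1, using (3.1) and Chebyshev's inequality for the last claim. ■

We now turn to sections. The only tool needed is the following lemma.

**Lemma 3.4** *Let $X_1,\dots,X_k$ be independent real random processes on a nonempty set $T$, with $\mathbb E\sup_T|X_j|<\infty$. If $\mathbb EX_j(t)^+\ge c$ for all $t\in T$ and all $j$, then*
$$\mathbb E\inf_T\sum_{j=1}^kX_j^-\ \ge\ ck-\mathbb E\sup_T\sum_{j=1}^kX_j.$$

**Proof:** Let $\psi$ be a bounded nonrandom function on $T$. Given $\eta>0$, pick $t$ with $\psi(t)\ge\sup\psi-\eta$. Then
$$\sup(\psi+X_j)\ \ge\ \sup(\psi-X_j^-)+X_j(t)^+-\eta.\tag{3.3}$$
Indeed, if $X_j(t)\le0$, this holds because $X_j\ge-X_j^-$. If $X_j(t)>0$, evaluate $\psi+X_j$ at $t$ and use $\sup\psi\ge\sup(\psi-X_j^-)$.

Taking expectations and letting $\eta\to0$, we get $\mathbb E\sup(\psi+X_j)\ge\mathbb E\sup(\psi-X_j^-)+c$. Apply this conditionally on $(X_i)_{i\ne j}$, with $\psi=\sum_{i>j}X_i-\sum_{i<j}X_i^-$. The resulting inequalities for $j=1,\dots,k$ telescope to
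$$\mathbb E\sup\sum_jX_j\ \ge\ \mathbb E\sup\Big(-\sum_jX_j^-\Big)+ck.\qquad■$$

As a first use, we recover the estimate of Pajor and Tomczak-Jaegermann [9].

**Corollary 3.5** *Let $K\subset\ell_2^n$ be bounded and let $r>\sqrt{2\pi/k}\ \ell(K)$. Then there are $a_1,\dots,a_k\in\ell_2^n$ such that every $x\in K$ orthogonal to all of them has $\|x\|_2<r$.*

**Proof:** We may assume that $T=\{x\in K:\|x\|_2\ge r\}$ is nonempty. Let $X_j(x)=\langle a_j,x\rangle$, where the $a_j$ are independent standard Gaussian vectors. Lemma 3.4 applies with $c=r/\sqrt{2\pi}$, and $\mathbb E\sup_T\sum X_j\le\sqrt k\,\ell(K)<ck$. So $\inf_T\sum X_j^->0$ for some value of $(a_j)$, and then no point of $T$ is orthogonal to every $a_j$. ■

## 4 Empirical Sections and Learning

Suppose that $k$ empirical functionals cut out a section of $G$ of small diameter. A learner can evaluate them on an unknown $h\in\mathcal F$ from the data. Any $f\in G$ with the same $k$ values is close to $h$, because $(f-h)/2$ lies in the section. The next theorem provides such functionals. Below, $C$ denotes an absolute constant.

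**Theorem 4.1** *Assume that $\ell_n\le\ell$ for all $n$. Let $k\ge1$, $\varepsilon>0$, $0<\delta\le1$ and*
$$n\ge\frac{CM^2\ell^2}{\varepsilon^2}\log\frac e\delta.$$
*Then there is a set $S$ of samples, with $Pr(S)\ge1-\delta$, such that for each sample in $S$ some $x_1^*,\dots,x_k^*\in\operatorname{span}\{\delta_{\omega_1},\dots,\delta_{\omega_n}\}$ satisfy*
$$\operatorname{diam}_{L_2(\mu)}\Big(G\cap\bigcap_{j=1}^k\ker x_j^*\Big)\le\sqrt\varepsilon+\frac{20\,\ell}{\sqrt k}.\tag{4.1}$$

This contains [6, Theorem 4.1], which assumes $\ell(\mathcal F/\mu_n)\le\ell$ for all empirical measures, and (1.1) with a constant depending on $M$. Indeed, (4.1) is trivial if $\varepsilon\ge4M^2$. Otherwise $\varepsilon^{-2}\log(e/\delta)\le16M^4/(\varepsilon^4\delta)$.

**Proof:** Put $r=\sqrt\varepsilon/2+10\ell/\sqrt k$ and $T=\{f\in G:\|f\|_{L_2(\mu)}=r\}$. A section of $G$ is convex and contains $0$, so if it misses $T$, its diameter is at most $2r$. It therefore suffices to find at most $k$ empirical functionals with no common zero in $T$.

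We may assume that $T\ne\emptyset$. Then $r\le M$ and $r\le\ell_1\le\ell$. Set
$$b=\lceil M^2/r^2\rceil,\qquad q=\lceil100\,\ell^2/r^2\rceil.$$
Thus $q\le k$ and $bq\le202M^2\ell^2/r^4\le3232M^2\ell^2/\varepsilon^2$. Take disjoint blocks $I_1,\dots,I_q$ of $b$ indices each, and define the empirical functionals
$$X_j(f)=\frac1{\sqrt b}\sum_{i\in I_j}g_if(\omega_i).$$

Fix $f\in T$. Given the sample, $X_j(f)$ is a centered Gaussian with variance $\frac1b\sum_{i\in I_j}f(\omega_i)^2$. Hence
$$\mathbb EX_j(f)^2=r^2,\qquad \mathbb EX_j(f)^4\le3\Big(r^4+\frac{M^2r^2}{b}\Big)\le6r^4.$$
By symmetry and Hölder's inequality,
$$\mathbb EX_j(f)^+=\frac12\,\mathbb E|X_j(f)|\ge\frac{(\mathbb EX_j(f)^2)^{3/2}}{2(\mathbb EX_j(f)^4)^{1/2}}\ge\frac r5.$$
Also, $\mathbb E\sup_T\sum_jX_j\le\sqrt q\,\ell_{bq}\le qr/10$ by (2.1). So Lemma 3.4 gives
$$\mathbb EU\ge\frac r{10},\qquad\text{where }U=\inf_T\frac1q\sum_{j=1}^qX_j^-.\tag{4.2}$$
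Evaluating at a single $f\in T$ shows that $\mathbb EU^2\le r^2/2$. By the Cauchy–Schwarz inequality, $Pr\{U>0\}\ge(\mathbb EU)^2/\mathbb EU^2\ge1/50$. When $U>0$, the functionals $X_1,\dots,X_q$ have no common zero in $T$.

If $C$ is large enough, the sample has room for $\lceil50\log(e/\delta)\rceil$ trials of this kind on disjoint sets of indices. They are independent, so they all fail with probability at most $\delta$. Let $S$ consist of the samples for which some trial succeeds with positive probability in $(g_i)$. By Fubini's theorem, $Pr(S)\ge1-\delta$. ■

This completes the proofs of the two theorems of [6]. The argument in [6] yields slightly more than its Theorem 4.1 states: one set $S$ serves all $k$, and the functionals can be chosen without knowing $\mu$. Both features also follow from (4.2).

**Corollary 4.2** *Assume that $\ell(\mathcal F/\mu_m)\le\ell$ for all empirical measures $\mu_m$, and let $n\ge CM^2\ell^2/(\varepsilon^2\delta)$. For each $k$, one can choose $k$ empirical functionals on the sample, without reference to $\mu$, so that with probability at least $1-\delta$, (4.1) holds for all $k$ with $48$ in place of $20$.*

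**Proof:** Put $r=\sqrt\varepsilon/2$. If $r>\min\{M,\ell\}$, then $G$ itself has diameter at most $\sqrt\varepsilon$. Otherwise define $T$, $b$ and $q$ as above for this $r$, and set $N=\lceil64/\delta\rceil$ and $m=Nbq\le n$. We claim that with probability at least $1-\delta$,
$$\|f\|_{L_2(\mu)}\le\max\{r,\ 8\|f\|_{L_2(\mu_m)}\}\quad\text{for all }f\in G.\tag{4.3}$$

This is clear if $T=\emptyset$. If not, (4.2) holds, since its derivation did not involve $k$. Let $\nu$ be the empirical measure of the $bq$ points of one trial, and put $V=\inf_{f\in T}\|f\|_{L_2(\nu)}$. For each $f$, the mean of $\frac1q\sum_jX_j(f)^-$ with respect to $(g_i)$ is at most $\|f\|_{L_2(\nu)}/\sqrt{2\pi}$, by concavity of the square root. Hence $\mathbb EV\ge\sqrt{2\pi}\,\mathbb EU\ge r/4$, while $\mathbb EV^2\le r^2$.

By Chebyshev's inequality, the average of $V$ over $N$ disjoint trials is at least $r/8$ with probability at least $1-\delta$. On this event, concavity gives $\|f\|_{L_2(\mu_m)}\ge r/8$ on $T$, and (4.3) follows by scaling.

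Now apply Corollary 3.5 to $G/\mu_m$ with radius $3\ell/\sqrt k$. The vectors it supplies define empirical functionals which depend only on $G/\mu_m$, $\ell$ and $k$. By (4.3), every $f\in G$ in their common kernel satisfies $\|f\|_{L_2(\mu)}\le\max\{r,24\ell/\sqrt k\}$. ■
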